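# Canonical Conics: Projective Normalization up to Rotation and a Projective Scale Space for Non-constant Sobolev Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Projective invariants of images, and the networks built on them, usually come from moving frames on a jet space. Such frames are necessarily singular. We show that the singularities disappear if the frame may depend on a region of the image and is determined only up to a rotation of the camera. Every non-constant image on the projective plane with gradient in $L^3$, grayscale or multi-channel, has a **canonical conic**. It is the unique solution of one $3\times3$ matrix equation in the first derivatives of the image, and it transforms exactly under every homography. An explicit iteration finds it, halving the error in each pass over the image from any starting point. Its sensitivity to small relative gradient errors, measured in the normalized view, is bounded by an absolute constant. The construction also works on adaptive neighborhoods of every point.

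For these images we obtain a complete countable system of projective moment invariants, and an exact reduction of continuous projective equivariant operators to rotation equivariant ones. We also construct a **projective scale space**: a nonlocal smoothing semigroup, parametrized by the decay of an invariant energy, that obeys the maximum principle and commutes with all homographies. Finally, we prove that the residual rotation cannot be removed, and that a continuous normalization of all non-constant $W^{1,p}$ images up to rotation exists if and only if $p\ge2$.

## 1 Introduction

Two photographs of a plane differ by a projective transformation. The most direct way to make a vision system respect this symmetry is to bring each image to a canonical view before processing it. For affine transformations, the centroid and the second moments do this up to an orthogonal map, uniquely, continuously and in linear time.

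The projective group has resisted such a treatment. No finite system of ordinary moments is closed under its action [Van Gool et al., 1995, Suk and Flusser, 2004]. For curves in the Hausdorff metric, a projective normalization cannot be both unique and continuous [Åström, 1994, 1995]. One can minimize a learned energy over the group [Shumaylov et al., 2025], but a general energy guarantees neither a unique minimizer nor a way to find it. Smoothing has the same difficulty, since the classical local axioms for a scale space stop at the affine group [Alvarez et al., 1993].

Li et al. [2025] took a local route. They computed a moving frame on the second-order jets of multi-channel images and used its invariants to build PDINet, a deep network that needs no group sampling. Their frame exists only where two channel gradients are independent. The network therefore does not apply directly to grayscale images, and it adds a constant to its denominators, which gives up exact invariance. Its derivatives come from Gaussian filters, which do not commute with homographies. Features other than scalar fields are left open.

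These limitations lead to two questions. Is there a computable projective frame with no singularities? Is there a smoothing process that commutes with the whole group? We answer both positively, for frames defined up to rotation and for all non-constant images with gradient in $L^3$.

The construction combines three facts. First, cubic expressions in the homogeneous gradient can be integrated covariantly, as is known for polynomial expressions [Wang et al., 2015, Bedratyuk, 2026]. Second, a suitable non-polynomial cubic expression gives the equation of Lewis [1978], which is solved by a contraction because $3<4$ [Cohen and Peng, 2015]. Third, this equation is never degenerate for a non-constant image, because the lines of a pencil meet. To our knowledge, the result is the first projective normalization of images with guarantees of existence, uniqueness, stability and global convergence.

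Our contributions are the following. The first four concern non-constant images with gradient in $L^3$.

- We construct the canonical conic and prove that it gives a stable projective moving frame modulo $\mathrm{SO}(3)$, with a convergence rate that does not depend on the image (Theorem 5).
- We construct local conics that are defined at every point, vary continuously, and ignore everything outside an adaptive region (Theorem 7).
- We obtain moment invariants that separate all inequivalent images, and we reduce projective equivariance to rotation equivariance for arbitrary output types (Theorems 8 and 10).
- We prove that heat flow in the evolving canonical metric, after a change of time, is a globally defined projective scale space (Theorem 9).
- We determine the smallest possible residual group and the exact range of spaces $W^{1,p}$ in which normalization is possible (Theorem 11).

## 2 Method

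### 2.1 Basic concepts and notations

The projective group is $G=\mathrm{SL}(3,\mathbb R)$. We give $\mathbb{RP}^2$ its round metric and area measure $\sigma$. Integrals over $\mathbb{RP}^2$ are evaluated on unit vectors.

An **image** is a map $\mathbf u:\mathbb{RP}^2\to\mathbb R^n$, where $n\ge1$. We regard it as a function of $\xi\in\mathbb R^3\setminus\{0\}$ with $\mathbf u(c\xi)=\mathbf u(\xi)$ for $c\neq0$. The group acts by $(g\cdot\mathbf u)(\xi)=\mathbf u(g^{-1}\xi)$. We work in
$$\mathcal F\triangleq\{\mathbf u\in W^{1,3}(\mathbb{RP}^2,\mathbb R^n):\mathbf u\text{ is not constant}\}.$$
This space contains every non-constant Lipschitz image on the ordinary plane that is constant outside a bounded set, such as the bilinear interpolant of a padded pixel array. Its elements are continuous, by Morrey's inequality
$$|\mathbf u(\xi)-\mathbf u(\zeta)|\le C\|\nabla\mathbf u\|_3\operatorname{dist}(\xi,\zeta)^{1/3}.\tag{1}$$

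For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ is the operator norm. We write $\kappa(g)=\|g\|\|g^{-1}\|$.

Let $\mathcal P$ be the set of positive definite $3\times3$ matrices, with the action $g\cdot Q=g^{-\top}Qg^{-1}$. An element of $\mathcal P$ describes a conic without real points, like the image of the absolute conic in camera calibration. We use the Thompson metric
$$d(Q,Q')\triangleq\min\{a\ge0:e^{-a}Q\preceq Q'\preceq e^aQ\}.$$
It is invariant under $G$ and under scaling, and it induces the usual topology. Its closed balls are compact and convex.

### 2.2 Moving frames modulo a subgroup

**Definition 1** *Let $H\subset G$ be a closed subgroup. A **moving frame modulo $H$** on a $G$-invariant set of images is a map $\eta$ into $G$ such that*
$$\eta(g\cdot\mathbf u)\in H\,\eta(\mathbf u)\,g^{-1}\quad\text{for all }g\text{ and }\mathbf u.\tag{2}$$

The usual notion has $H=\{e\}$ [Fels and Olver, 1999]. We take $H=\mathrm{SO}(3)$, the rotations of a camera about its center. The following elementary observation explains why we leave the jet space.

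**Proposition 2** *A projective differential invariant that is continuous on the whole jet space is a function of the value of $\mathbf u$ alone.*

Indeed, translations and dilations give $\mathcal I(x,y,\mathbf u,\nabla\mathbf u,\nabla^2\mathbf u,\dots)=\mathcal I(0,0,\mathbf u,\lambda\nabla\mathbf u,\lambda^2\nabla^2\mathbf u,\dots)$, and we may let $\lambda\to0$. So an invariant that involves derivatives cannot be made continuous by adjusting its denominator and still be invariant.

### 2.3 The homogeneous gradient

Let $L_{\mathbf u}(\xi)$ be the $n\times3$ Jacobian of $\mathbf u$ with respect to $\xi$. At $\xi=(x,y,1)^\top$ its $i$-th row is
$$\ell_i=\big(u^{[i]}_x,\;u^{[i]}_y,\;-xu^{[i]}_x-yu^{[i]}_y\big).\tag{3}$$
On the unit sphere its rows are the spherical gradients. It is homogeneous of degree $-1$, and
$$L_{g\cdot\mathbf u}(\xi)=L_{\mathbf u}(g^{-1}\xi)\,g^{-1}.\tag{4}$$
For $Q\in\mathcal P$, put $|L|_Q\triangleq(\operatorname{tr}LQ^{-1}L^\top)^{1/2}$. Then $|Lg^{-1}|_{g\cdot Q}=|L|_Q$.

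Two lemmas underlie the construction. The first is standard and dictates the exponent $3$.

**Lemma 3** *If $f$ is integrable and $f(c\xi)=|c|^{-3}f(\xi)$, then for every $g\in G$,*
$$\int f(g\xi)\,d\sigma=\int f(\xi)\,d\sigma=\int_{\mathbb R^2}f(x,y,1)\,dx\,dy.$$

The second removes the need for genericity assumptions. For $0<r\le\infty$, let $\Omega_r(\mathbf u,\xi)$ be the connected component of $\xi$ in $\{\zeta\in\mathbb{RP}^2:|\mathbf u(\zeta)-\mathbf u(\xi)|<r\}$. Thus $\Omega_\infty=\mathbb{RP}^2$.

**Lemma 4** *Let $\mathbf u\in\mathcal F$ and $p\in\mathbb R^3\setminus\{0\}$. For all $\xi$ and $r$, the function $L_{\mathbf u}p$ is nonzero on a subset of $\Omega_r(\mathbf u,\xi)$ of positive measure.*

These lemmas and all the results below are proved in Appendix B.

### 2.4 The canonical conic

Define
$$T_{\mathbf u}(Q)\triangleq\int|L_{\mathbf u}|_Q\;L_{\mathbf u}^\top L_{\mathbf u}\,d\sigma.\tag{5}$$

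**Theorem 5** *For every $\mathbf u\in\mathcal F$, the equation $Q=T_{\mathbf u}(Q)$ has exactly one solution $Q(\mathbf u)\in\mathcal P$, the **canonical conic**. Set*
$$\mathcal E(\mathbf u)\triangleq(\det Q(\mathbf u))^{1/6},\qquad\eta(\mathbf u)\triangleq Q(\mathbf u)^{1/2}/\mathcal E(\mathbf u),\qquad\bar{\mathbf u}\triangleq\eta(\mathbf u)\cdot\mathbf u.$$

*(a) **Convergence.** For every $Q_0\in\mathcal P$, we have $d(T_{\mathbf u}^k(Q_0),Q(\mathbf u))\le2^{-k}d(Q_0,Q(\mathbf u))$.*

*(b) **Equivariance.** We have $Q(g\cdot\mathbf u)=g\cdot Q(\mathbf u)$ for all $g\in G$. Hence $\mathcal E$ is invariant and $\eta$ is a moving frame modulo $\mathrm{SO}(3)$. Moreover, $Q(cO\mathbf u+\mathbf b)=c^2Q(\mathbf u)$ for $c\ne0$, $O\in\mathrm O(n)$ and $\mathbf b\in\mathbb R^n$.*

*(c) **Stability.** Let $\mathbf v\in W^{1,3}$, and suppose that*
$$\delta\triangleq\frac{\|\nabla(\eta(\mathbf u)\cdot\mathbf v-\bar{\mathbf u})\|_3}{\|\nabla\bar{\mathbf u}\|_3}\le\frac1{20}.$$
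*Then $\mathbf v\in\mathcal F$ and $d(Q(\mathbf u),Q(\mathbf v))\le26\,\delta$. In particular, $Q$ and $\eta$ are locally Lipschitz on $\mathcal F$.*

*(d) **Optimality.** The minimum of $\int|\nabla(g\cdot\mathbf u)|^3d\sigma$ over $g\in G$ is $3\mathcal E(\mathbf u)^3$. It is attained exactly on $\mathrm{SO}(3)\,\eta(\mathbf u)$.*

By (d), the normalized image $\bar{\mathbf u}$ is the view of least cubic gradient energy. By (a), strong distortions are cheap to undo. If $Q(\mathbf u_0)=I$ and $\mathbf u=g\cdot\mathbf u_0$, then $d(I,Q(\mathbf u))\le2\log\kappa(g)$. For $\kappa(g)=10^6$, therefore, 25 passes from $Q_0=I$ give accuracy $10^{-6}$.

**Corollary 6** *Two images $\mathbf u,\mathbf v\in\mathcal F$ are projectively equivalent if and only if $\bar{\mathbf u}$ and $\bar{\mathbf v}$ differ by a rotation. Under the hypothesis of Theorem 5(c), there is an absolute constant $C$ such that, for every $g\in G$,*
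$$\min_{R\in\mathrm{SO}(3)}\|\overline{g\cdot\mathbf v}-R\cdot\bar{\mathbf u}\|_\infty\le\|\mathbf u-\mathbf v\|_\infty+C\,\mathcal E(\mathbf u)\,\delta^{1/3}.$$

### 2.5 Local canonical conics

A global frame is affected by clutter, and a scene with several planes does not move by a single homography. We therefore localize (5), with a window that the image itself determines. Fix $0<r<\infty$ and put
$$\rho_{\mathbf u}(\xi,\zeta)\triangleq\inf_\gamma\max_s|\mathbf u(\gamma(s))-\mathbf u(\xi)|,\qquad w_\xi(\zeta)\triangleq\big(1-\rho_{\mathbf u}(\xi,\zeta)/r\big)_+,$$
where $\gamma$ runs over paths from $\xi$ to $\zeta$. The window $w_\xi$ is positive exactly on $\Omega_r(\mathbf u,\xi)$.

**Theorem 7** *For every $\mathbf u\in\mathcal F$ and $\xi\in\mathbb{RP}^2$, the equation*
$$Q=\int w_\xi\,|L_{\mathbf u}|_Q\;L_{\mathbf u}^\top L_{\mathbf u}\,d\sigma\tag{6}$$
*has exactly one solution $Q_r(\mathbf u,\xi)\in\mathcal P$, and iteration converges to it as in Theorem 5(a). The solution is jointly continuous in $(\mathbf u,\xi)$. If $\mathbf v\in\mathcal F$ agrees with $g\cdot\mathbf u$ on $g\,\Omega_r(\mathbf u,\xi)$, then*
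$$Q_r(\mathbf v,g\xi)=g\cdot Q_r(\mathbf u,\xi),\tag{7}$$
*whatever the values of $\mathbf v$ elsewhere.*

Suppose that $\mathbf u$ is $C^1$ and two channel gradients are independent at $\xi$, as the frame of Li et al. [2025] requires. Then $\mathbf u$ is injective near $\xi$, so $\Omega_r$ shrinks to $\xi$ as $r\to0$. In a flat part of the image, the region instead extends until it meets some structure. Thus $r$ regularizes the frame at no cost in equivariance.

### 2.6 A complete system of projective moment invariants

Let $P(\mathbf u)\triangleq Q(\mathbf u)/\mathcal E(\mathbf u)^2$. For $k\ge0$ and $1\le i\le n$, define the tensors
$$M_k^{[i]}(\mathbf u)\triangleq\int\frac{u^{[i]}(\xi)\;\xi^{\otimes2k}}{(\xi^\top P(\mathbf u)\,\xi)^{k+3/2}}\,d\sigma.\tag{8}$$
A **contraction** is a number obtained from a finite tensor product of these moments by pairing all its indices and contracting each pair with $P(\mathbf u)$. The empty product gives $1$.

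**Theorem 8** *On $\mathcal F$, the moments transform linearly: $M_k^{[i]}(g\cdot\mathbf u)=g^{\otimes2k}M_k^{[i]}(\mathbf u)$. Every contraction is a continuous projective invariant. Two images in $\mathcal F$ are projectively equivalent if and only if all their contractions agree. On each compact subset of $\mathcal F$, every continuous invariant is a uniform limit of linear combinations of contractions.*

The obstruction for ordinary moments does not apply here, because the kernel in (8) depends on the image.

### 2.7 Projective scale space

Each $Q\in\mathcal P$ defines a round metric on $\mathbb{RP}^2$. If $Q$ is a multiple of $h^\top h$ with $h\in G$, its Laplacian is $\Delta_Qf\triangleq h^{-1}\cdot\Delta(h\cdot f)$. It satisfies $\Delta_{g\cdot Q}(g\cdot f)=g\cdot\Delta_Qf$.

Smoothing an image changes its canonical conic. To obtain a semigroup we let the metric follow the image, and consider
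$$\partial_t\mathbf u=\Delta_{Q(\mathbf u)}\mathbf u.\tag{9}$$
A *solution* is a continuous curve in $\mathcal F$ that, for $t>0$, is $C^1$ with values in every $C^k$ and satisfies (9).

**Theorem 9** *Every $\mathbf u_0\in\mathcal F$ is the initial value of a unique maximal solution of (9), defined on an interval $[0,t_*)$. The scale*
$$\tau(t)\triangleq\log\frac{\mathcal E(\mathbf u_0)}{\mathcal E(\mathbf u(t))}$$
*is an increasing homeomorphism from $[0,t_*)$ onto $[0,\infty)$. Setting $S_{\tau(t)}\mathbf u_0\triangleq\mathbf u(t)$ defines a continuous map $S:[0,\infty)\times\mathcal F\to\mathcal F$ with the following properties.*

*(a) $S_0$ is the identity, and $S_{\tau+\tau'}=S_\tau S_{\tau'}$.*

*(b) $S_\tau(g\cdot\mathbf u)=g\cdot S_\tau\mathbf u$ for every $g\in G$.*

*(c) For $\tau>0$, the image $S_\tau\mathbf u$ is $C^\infty$, and its values lie in the convex hull of the values of $\mathbf u$.*

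*(d) $\mathcal E(S_\tau\mathbf u)=e^{-\tau}\mathcal E(\mathbf u)$, and $S_\tau\mathbf u$ converges uniformly to a constant as $\tau\to\infty$.*

*(e) $d(Q(S_\tau\mathbf u),Q(\mathbf u))\le54\,\tau$.*

The main difficulty is that $\mathcal P$ is not compact, so the conic might escape to infinity while the image still has contrast. Estimate (e) excludes this: the conic can move only as fast as the image loses energy.

### 2.8 Projective equivariant networks

The set $\mathcal K\triangleq\{\mathbf u\in\mathcal F:\eta(\mathbf u)=I\}$ is invariant under $\mathrm{SO}(3)$ and serves as a global cross section. Let $Y$ be a Banach space with a continuous linear action of $G$. Examples are class scores, scalar feature maps, and continuous fields of vectors, tensors or densities.

**Theorem 10** *The formula*
$$\psi(\mathbf u)=\eta(\mathbf u)^{-1}\cdot\psi_0(\bar{\mathbf u})\tag{10}$$
*gives a bijection from the continuous $\mathrm{SO}(3)$-equivariant maps $\psi_0:\mathcal K\to Y$ to the continuous $G$-equivariant maps $\psi:\mathcal F\to Y$. It takes families that are dense for uniform convergence on compact sets to families with the same property.*

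Thus any continuous rotation equivariant network on the sphere becomes projective equivariant through (10), with no additional parameters.

The conic also supplies a nonsingular denominator for PDINet. With $\xi=(x,y,1)^\top$ and $Q=Q(\mathbf u)$ or $Q=Q_r(\mathbf u,\xi)$, put
$$\mathcal R\triangleq(\det Q)^{1/2}(\xi^\top Q\xi)^{-3/2}>0.$$
Under $g$, the vector $\xi$ becomes $g\xi/s$ with $s=(g\xi)_3$. So $\mathcal R$ is multiplied by $|W|$, where $W=s^3$ is the weight in [Li et al., 2025, Theorem 6]. Their relative invariants of weight $W^2$, divided by $\mathcal R^2$, are exact invariants. Those of weight $W$, divided by $\mathcal R$, are invariant up to the sign of $W$. There are also first-order invariants $(\xi^\top Q\xi)\,\ell_iQ^{-1}\ell_j^\top$, which are nontrivial even for $n=1$.

## 3 Sharpness

Theorem 5 makes three concessions. It excludes constant images, leaves a rotation undetermined, and assumes some regularity. The first is unavoidable, since constants are fixed by all of $G$. The next theorem addresses the other two.

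Let $\omega(\mathbf u,r)$ be the supremum of the mean oscillation of $\mathbf u$ over discs of radius at most $r$. The space VMO is the closure of the smooth images in the norm $\|\mathbf u\|_1+\omega(\mathbf u,\pi)$. Both $C^0$ and $W^{1,2}$ embed continuously in it [Brezis and Nirenberg, 1995].

**Theorem 11**

*(a) If $H$ is a proper closed subgroup of $\mathrm{SO}(3)$, there is no moving frame modulo $H$ on the smooth non-constant images.*

*(b) For $1\le p<2$, there is no moving frame modulo $\mathrm{SO}(3)$ on the non-constant images in $W^{1,p}$.*

*(c) There is a continuous moving frame modulo $\mathrm{SO}(3)$ on the non-constant images in VMO.*

*In particular, such a continuous frame exists on the non-constant continuous images, and it exists on the non-constant $W^{1,p}$ images if and only if $p\ge2$.*

Part (c) is an existence statement. The fast algorithm requires $W^{1,3}$.

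## 4 Conclusion

One matrix equation reduces the projective group to the rotation group on all non-constant images with gradient in $L^3$. The reduction is stable, quickly computable and localizable. It gives complete moment invariants, equivariant operators of every output type, and a projective scale space.

Some limitations remain. The results concern continuous image models, and we report no experiments. Cropping is not a group action, so only the local conics whose regions avoid the cropped part are guaranteed to be unaffected by it. The scale space is nonlocal and is global in the scale $\tau$. We have not determined whether the time $t_*$ in (9) can be finite.

## A Related work

### A.1 Projective invariants and scale spaces

Olver [2023] and Li et al. [2025] describe the differential invariants of grayscale and multi-channel images at generic jets. Wang et al. [2015] introduced moments that involve first derivatives. Bedratyuk [2026] describes the algebra of polynomial invariants of such moments, and identifies the cubic moments of (3) with a ternary cubic. These results classify invariants of a prescribed form. Theorem 8 concerns a different kind of completeness, namely separating all inequivalent images.

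Invariant curve flows are studied by Olver et al. [1994]. Dibos [1998] approaches projective multiscale analysis through a three-dimensional homogeneous representation of the picture. The semigroup of Theorem 9 acts on the planar images themselves, with one invariant scale parameter.

### A.2 Normalization and canonicalization

Equation (5) is Lewis's equation for the exponent $3$, applied to the homogeneous gradient. The contraction argument is that of Cohen and Peng [2015, Lemma 3.2], and the extremal property in Theorem 5(d) goes back to Lewis [1978]. Related affine constructions are the energies and ellipsoids of Lutwak et al. [2002, 2005].

In vision, the closest ideas are affine shape adaptation [Lindeberg and Gårding, 1997], regions defined by level sets [Matas et al., 2002], and Möbius centering [Baden et al., 2018]. Formula (10) is the usual partial canonicalization [Kaba et al., 2023]; what is new is a projective frame to which it applies. Dym et al. [2024] show that continuous canonicalizations often fail to exist. Åström's obstruction is consistent with our results, since the indicator function of a shape is not in VMO. The last step in the proof of Theorem 11(c) follows the theory of proper actions [Palais, 1961, Abels, 1974].

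## B Detailed proofs

Lemma 3 follows from two Jacobians. The map $\xi\mapsto g\xi/|g\xi|$ of the sphere has Jacobian $|g\xi|^{-3}$, and $d\sigma=(1+x^2+y^2)^{-3/2}dx\,dy$ in the affine chart.

### B.1 Proof of Lemma 4

Write $\Omega=\Omega_r(\mathbf u,\xi)$. It is open, and relatively closed in the open set $O=\{|\mathbf u-\mathbf u(\xi)|<r\}$. Let $\hat\Omega\subset\mathbb R^3\setminus\{0\}$ be the cone over $\Omega$.

Suppose that $L_{\mathbf u}p=0$ almost everywhere on $\Omega$. Then the weak derivative of the continuous function $\mathbf u$ in the direction $p$ vanishes on $\hat\Omega$. By mollification, $\mathbf u$ is constant on each segment in $\hat\Omega$ parallel to $p$.

Take $\zeta\in\hat\Omega\setminus\mathbb Rp$. Let $J$ be the maximal open interval containing $0$ on which $\zeta+tp\in\hat\Omega$. At a finite endpoint $t_1$ of $J$, continuity would give $\mathbf u(\zeta+t_1p)=\mathbf u(\zeta)$. That point would then lie in $O\cap\overline\Omega=\Omega$, contradicting maximality. Hence $J=\mathbb R$, and
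$$\mathbf u(\zeta)=\lim_{t\to\infty}\mathbf u(\zeta/t+p)=\mathbf u(p).$$
So $\mathbf u$ is constant on $\overline\Omega$, with value $\mathbf u(\xi)$. This gives $\overline\Omega\subset O$, and hence $\overline\Omega=\Omega$. Since $\mathbb{RP}^2$ is connected, $\mathbf u$ is constant, a contradiction. $\square$

### B.2 Proofs of Theorem 5 and Corollary 6

**Existence and (a).** Let $T(Q)=\int w|L|_QL^\top L\,d\sigma$, where $L=L_{\mathbf u}$ and $w$ is either $1$ or $w_\xi$. By Lemma 4,
$$p^\top T(Q)p=\int w\,|L|_Q\,|Lp|^2d\sigma>0\quad\text{for }p\ne0.$$
So $T$ maps $\mathcal P$ to $\mathcal P$. If $d(Q,Q')\le a$, then $e^{-a/2}|L|_Q\le|L|_{Q'}\le e^{a/2}|L|_Q$, and therefore $d(T(Q),T(Q'))\le a/2$. Banach's theorem gives a unique fixed point $Q_*$ and the stated rate. The triangle inequality also gives
$$d(Q,Q_*)\le2\,d(Q,T(Q))\quad\text{for all }Q\in\mathcal P.\tag{11}$$

**(b).** By (4) and Lemma 3, $T_{g\cdot\mathbf u}(g\cdot Q)=g\cdot T_{\mathbf u}(Q)$. Direct substitution gives $T_{cO\mathbf u+\mathbf b}(c^2Q)=c^2T_{\mathbf u}(Q)$. Both transformation laws now follow from uniqueness. Finally, $\eta(g\cdot\mathbf u)$ and $\eta(\mathbf u)g^{-1}$ are elements $h\in G$ with the same value of $h^\top h$, so they differ by a rotation on the left.

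**(d).** Write $Q=Q(\mathbf u)$ and $\mathcal E=\mathcal E(\mathbf u)$. For any $P\in\mathcal P$, the fixed point equation gives
$$\operatorname{tr}(P^{-1}Q)=\int|L|_P^2\,|L|_Q\,d\sigma.\qquad\text{In particular,}\quad\int|L|_Q^3\,d\sigma=3.\tag{12}$$
Take $P=g^\top g$. By (4) and Lemma 3, $\int|\nabla(g\cdot\mathbf u)|^3=\int|L|_P^3$. The arithmetic–geometric mean inequality and Hölder's inequality give
$$3\mathcal E^2\le\operatorname{tr}(P^{-1}Q)\le3^{1/3}\Big(\int|L|_P^3\Big)^{2/3}.$$
Thus $\int|L|_P^3\ge3\mathcal E^3$. Equality forces all eigenvalues of $P^{-1}Q$ to agree, so $P=Q/\mathcal E^2$. Conversely, this $P$ gives equality by (12).

**(c).** Applying the same element of $G$ and the same scalar to $\mathbf u$ and $\mathbf v$ changes neither $\delta$ nor the conclusion. So assume $Q(\mathbf u)=I$. With $H=L_{\mathbf v}-L$, we have $\|L\|_3^3=3$ and $\|H\|_3=\delta\|L\|_3$. In particular, $\mathbf v$ is not constant.

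For a unit vector $p$, define
$$\varphi_p(L)\triangleq|Lp|^2\,|L|.\tag{13}$$
Its gradient has norm at most $3|L|^2$, so $|\varphi_p(L+H)-\varphi_p(L)|\le(|L|+|H|)^3-|L|^3$. Integrating and using Minkowski's inequality, we get
$$\|T_{\mathbf v}(I)-I\|\le\beta(\delta)\triangleq3\big((1+\delta)^3-1\big).$$
Hence $d(I,T_{\mathbf v}(I))\le-\log(1-\beta(\delta))$. The right side is convex in $\delta$, vanishes at $0$, and is less than $0.65$ at $\delta=1/20$. It is therefore at most $13\delta$, and (11) gives the bound $26\delta$.

It follows that $Q$ is continuous. So $\eta$ is locally bounded and $\mathcal E$ is locally bounded below. Locally, then, $\delta\le C\|\mathbf u-\mathbf v\|_{W^{1,3}}$, which proves the Lipschitz claim. $\square$

**Corollary 6.** The first assertion follows from (2). For the second, (2) allows us to take $g=I$. Put $h=\eta(\mathbf v)\eta(\mathbf u)^{-1}$. Normalizing determinants at most doubles the Thompson distance, so
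$$d(h^\top h,I)=d(P(\mathbf v),P(\mathbf u))\le52\,\delta.$$
The polar decomposition $h=Rh_0$ therefore has $\|h_0-I\|\le C\delta$. Now write
$$\bar{\mathbf v}-R\cdot\bar{\mathbf u}=\eta(\mathbf v)\cdot(\mathbf v-\mathbf u)+R\cdot(h_0\cdot\bar{\mathbf u}-\bar{\mathbf u}).$$
The first term has supremum norm $\|\mathbf u-\mathbf v\|_\infty$. The second is bounded by (1), since $\|\nabla\bar{\mathbf u}\|_3=3^{1/3}\mathcal E(\mathbf u)$. $\square$

### B.3 Proof of Theorem 7

We have $|\rho_{\mathbf u}-\rho_{\mathbf v}|\le2\|\mathbf u-\mathbf v\|_\infty$. Moving either argument of $\rho_{\mathbf u}$ along an arc changes it by at most the oscillation of $\mathbf u$ on that arc. By (1), the window $w_\xi$ is therefore continuous and depends continuously on $(\mathbf u,\xi)$ in the supremum norm.

Existence, uniqueness and convergence were proved in B.2. For fixed $Q$, the right side of (6) is continuous in $(w_\xi,L_{\mathbf u})\in C^0\times L^3$. Applying (11) to the perturbed equation, with $Q$ the unperturbed solution, proves joint continuity.

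The windows satisfy $\rho_{g\cdot\mathbf u}(g\xi,g\zeta)=\rho_{\mathbf u}(\xi,\zeta)$. So the proof of Theorem 5(b) gives (7) when $\mathbf v=g\cdot\mathbf u$ everywhere. It remains to treat $g=I$ and $\mathbf v=\mathbf u$ on $\Omega=\Omega_r(\mathbf u,\xi)$.

A path from $\xi$ that stays in $\Omega$ has the same cost for both images. A path that leaves $\Omega$ meets $\partial\Omega$, where $|\mathbf v-\mathbf v(\xi)|=|\mathbf u-\mathbf u(\xi)|\ge r$. Thus the two windows coincide. Since $L_{\mathbf u}=L_{\mathbf v}$ almost everywhere on $\Omega$, the two equations (6) coincide. $\square$

### B.4 Proof of Theorem 8

The integrand of (8) has degree $-3$, and $P(g\cdot\mathbf u)=g\cdot P(\mathbf u)$. Lemma 3 gives the transformation law, and hence the invariance of the contractions. Their continuity follows from Theorem 5(c).

Suppose that all contractions of $\mathbf u$ and $\mathbf v$ agree. Replacing the images by $\bar{\mathbf u}$ and $\bar{\mathbf v}$, we may assume that $P=I$ for both. We use two classical facts. The polynomial $\mathrm O(3)$-invariants of finitely many tensors are spanned by their complete contractions [Weyl, 1939]. Polynomial invariants separate the orbits of a compact linear group.

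It follows that, for each $m$, the compact set
$$\{R\in\mathrm O(3):R^{\otimes2k}M_k^{[i]}(\mathbf u)=M_k^{[i]}(\mathbf v)\text{ for all }i\text{ and all }k\le m\}$$
is nonempty. These sets decrease with $m$, so they have a common element $R$. Since $-I$ acts trivially, we may take $R\in\mathrm{SO}(3)$. Then $R\cdot\mathbf u-\mathbf v$ is orthogonal to all even polynomials. These are dense in $C(\mathbb{RP}^2)$, so $\mathbf v=R\cdot\mathbf u$.

The span of the contractions is thus a unital algebra that separates orbits. The last assertion follows from the Stone–Weierstrass theorem. $\square$

### B.5 Proof of Theorem 9

**Step 1: linear estimates.** Let $X_1,\dots,X_8$ be the vector fields on $\mathbb{RP}^2$ given by a basis of $\mathfrak{sl}(3,\mathbb R)$. They span every tangent space. Write $D^jf$ for the array of all derivatives $X_{a_1}\cdots X_{a_j}f$.

The Laplacian $\Delta$ is the sum of the squares of three rotation fields. Hence
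$$\Delta_Q=\sum_{a,b}c^{ab}(Q)X_aX_b,$$
with coefficients that are smooth in $Q$ and independent of position.

Let $\mathcal B\subset\mathcal P$ be a closed ball, and let $q$ be a continuous path in $\mathcal B$ on a time interval of length at most $1$. Let $U_q(t,s)f$ be the solution of $\partial_tv=\Delta_{q(t)}v$ with $v(s)=f$. We claim that
$$\|D^mU_q(t,s)f\|_3\le C\,(t-s)^{-(m-k)/2}\,\|D^kf\|_3,\qquad0\le k\le m,\tag{14}$$
where $C$ depends only on $\mathcal B$ and $m$.

First let $q$ and $f$ be smooth, so that a smooth solution $v$ exists by classical theory. The commutator of $\Delta_q$ with a word of length $j$ in the $X_a$ is a linear combination of words of length $j+1$, with bounded coefficients. Ellipticity and Young's inequality give
$$(\partial_t-\Delta_q)|D^jv|^2\le-c\,|D^{j+1}v|^2+C\,|D^jv|^2,\qquad j\le m.$$
Put $a=c/(m+1)$ and $\Phi=\sum_{j=k}^m(a(t-s))^{j-k}|D^jv|^2$. The derivative of each time weight is absorbed by the negative term of the preceding index. Hence $(\partial_t-\Delta_q)\Phi\le C\Phi$.

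By convexity, $\Psi=(\Phi+\varepsilon)^{3/2}$ satisfies an inequality of the same form. Two integrations by parts give $\int\Delta_q\Psi\,d\sigma\le C\int\Psi\,d\sigma$. Gronwall's inequality, followed by $\varepsilon\to0$, proves (14).

We also have Duhamel's formula
$$U_q(t,0)f-U_{q'}(t,0)f=\int_0^tU_q(t,s)\,(\Delta_{q(s)}-\Delta_{q'(s)})\,U_{q'}(s,0)f\,ds.\tag{15}$$
Together with (14), it extends $U_q$ to continuous paths $q$ by uniform approximation. By density, $U_q$ then extends to $f\in W^{1,3}$. The resulting solution is continuous in $W^{1,3}$ and, for $t>s$, is $C^1$ with values in every $C^k$. It is unique by the maximum principle.

**Step 2: local existence and uniqueness.** Fix $f_0\in\mathcal F$, and let $\mathcal B$ be the ball of radius $1$ about $Q(f_0)$. Given $\theta>0$, there are $t_0>0$ and an open neighborhood $N$ of $f_0$ such that
$$\|U_q(t,0)f-f_0\|_{W^{1,3}}+t^{1/2}\|D^2U_q(t,0)f\|_3\le\theta\tag{16}$$
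for all $f\in N$, $0<t\le t_0$ and $q\in C([0,t_0],\mathcal B)$. Indeed, for any smooth $f_1$, estimate (14) bounds the left side by
$$C\|f-f_1\|_{W^{1,3}}+\|f_1-f_0\|_{W^{1,3}}+C_{f_1}t^{1/2}.$$
By (14), (15) and (16),
$$\|U_q(t,0)f-U_{q'}(t,0)f\|_{W^{1,3}}\le C\theta\sup d(q,q')\int_0^t\frac{ds}{\sqrt{s(t-s)}}=C\pi\theta\sup d(q,q').$$

The map $Q$ is Lipschitz near $f_0$ by Theorem 5(c). So for small $\theta$, the map $q\mapsto Q(U_q(\cdot,0)f)$ sends $C([0,t_0],\mathcal B)$ into itself and is a contraction, uniformly in $f\in N$. Its fixed point gives a solution of (9) that depends continuously on $f$.

Conversely, the conic of any solution starting at $f_0$ stays in $\mathcal B$ for a short time, and is a fixed point on that interval. This proves uniqueness. Continuation gives a maximal solution on $[0,t_*)$. The map $(t,\mathbf u_0)\mapsto\mathbf u(t)$ is continuous, and its domain is relatively open. By uniqueness, it commutes with $G$ and with multiplication by nonzero scalars.

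**Step 3: the speed of the conic.** Write $Q(t)=Q(\mathbf u(t))$. We show that, for $t>0$,
$$\dot\tau\ge1,\qquad\|Q^{-1/2}\dot QQ^{-1/2}\|\le54\,\dot\tau.\tag{17}$$
Both statements are invariant under $G$ and under scalars. So assume that $Q=I$ at the time considered, and write $L=L_{\mathbf u(t)}$.

The map $(t,Q)\mapsto T_{\mathbf u(t)}(Q)$ is $C^1$. Its derivative with respect to $Q$ at $I$ is
$$\mathcal A(H)=-\frac12\int\frac{\operatorname{tr}(LHL^\top)}{|L|}\,L^\top L\,d\sigma.$$
Since $\int|L|L^\top L\,d\sigma=I$, we have $\|\mathcal A(H)\|\le\frac12\|H\|$ and $\operatorname{tr}\mathcal A(H)=-\frac12\operatorname{tr}H$. By the implicit function theorem, $Q(t)$ is $C^1$ and
$$\dot Q=B+\mathcal A(\dot Q),\qquad B\triangleq\partial_tT_{\mathbf u(t)}(I).$$
Consequently,
$$\|\dot Q\|\le2\|B\|,\qquad\dot\tau=-\tfrac16\operatorname{tr}\dot Q=-\tfrac19\operatorname{tr}B.\tag{18}$$

We now estimate $B$. On the unit sphere, the entries of $L$ are $\langle\nabla u^{[i]},\nabla\xi_a\rangle$. Apply the polarized Bochner formula, using $\operatorname{Hess}\xi_a=-\xi_a\langle\cdot,\cdot\rangle$ and Ricci curvature $1$. It gives $\Delta L=L_{\Delta\mathbf u}-2(\Delta\mathbf u)\xi^\top$. Hence
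$$\partial_tL=\Delta L+2(\Delta\mathbf u)\,\xi^\top.\tag{19}$$
Differentiating the entries once gives $|\nabla L|^2=|\operatorname{Hess}\mathbf u|^2+|L|^2$. Put
$$\mathcal D\triangleq\int|L|\,|\nabla L|^2d\sigma\ \ge\ \int|L|^3d\sigma=3.$$

The function $L\mapsto|L|^3$ is $C^2$, and its second derivative in a direction $H$ is at least $3|L||H|^2$. The last term of (19) is orthogonal to $L$, because $L\xi=0$. Integration by parts therefore gives
$$\operatorname{tr}B=\frac{d}{dt}\int|L|^3d\sigma\le-3\mathcal D.\tag{20}$$

The function $\varphi_p$ of (13) is also $C^2$, with
$$\varphi_p''(L)[H,H]=2|Hp|^2|L|+\frac{4\langle Lp,Hp\rangle\langle L,H\rangle}{|L|}+\frac{|Lp|^2}{|L|}\Big(|H|^2-\frac{\langle L,H\rangle^2}{|L|^2}\Big).$$
This is at most $7|L||H|^2$ in absolute value. So the term $\Delta L$ contributes at most $7\mathcal D$ in absolute value to $p^\top Bp=\frac d{dt}\int\varphi_p(L)\,d\sigma$.

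The last term of (19) contributes the integral of $4|L|\langle Lp,\Delta\mathbf u\rangle\,\xi^\top p$. Since $L\xi=0$, we have $|Lp|\le|L|\sqrt{1-(\xi^\top p)^2}$, and so $|Lp||\xi^\top p|\le|L|/2$. This integrand is therefore bounded in absolute value by
$$2|L|^2|\Delta\mathbf u|\le2\sqrt2\,|L|^2|\operatorname{Hess}\mathbf u|\le\sqrt2\,|L||\nabla L|^2.$$
Thus $\|B\|\le9\mathcal D$. Together with (18) and (20), this gives $\dot\tau\ge\mathcal D/3\ge1$ and $\|\dot Q\|\le18\mathcal D\le54\dot\tau$, which is (17).

Integrating the resulting bound on $\frac d{dt}\log p^\top Q(t)p$ for every $p\neq 0$, we obtain
$$d(Q(t),Q(s))\le54\,|\tau(t)-\tau(s)|.\tag{21}$$

**Step 4: all scales are reached.** Suppose that $\tau$ is bounded on $[0,t_*)$. Then $t_*<\infty$, because $\dot\tau\ge1$. By (21), $Q(t)$ converges in $\mathcal P$ as $t\to t_*$. Step 1 then shows that $\mathbf u(t)$ converges in $W^{1,3}$.

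The limit is not constant, since $\int|\nabla\mathbf u(t)|^3\ge3\mathcal E(\mathbf u(t))^3$ is bounded away from zero. Step 2 extends the solution beyond $t_*$, a contradiction. Hence $\tau$ maps $[0,t_*)$ homeomorphically onto $[0,\infty)$.

The function $\tau$ is jointly continuous in $(t,\mathbf u_0)$ and strictly increasing in $t$. So its inverse in $t$ is jointly continuous, and so is $S$.

Property (a) follows from uniqueness and the additivity of $\tau$. Property (b) follows from Step 2 and the invariance of $\mathcal E$. Property (c) follows from Step 1 and the maximum principle, applied to each linear combination of channels.

The identity in (d) is the definition of $\tau$. By (1) and Theorem 5(d), the range of $S_\tau\mathbf u$ has diameter at most $Ce^{-\tau}\mathcal E(\mathbf u)$. The convex hulls of these ranges are nested, so they shrink to a point. Finally, (e) is (21). $\square$

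### B.6 Proof of Theorem 10

By (2), $\eta(g\cdot\mathbf u)=R\eta(\mathbf u)g^{-1}$ for some rotation $R$, and so $\overline{g\cdot\mathbf u}=R\cdot\bar{\mathbf u}$. Therefore
$$\psi(g\cdot\mathbf u)=g\,\eta(\mathbf u)^{-1}R^{-1}\cdot\psi_0(R\cdot\bar{\mathbf u})=g\cdot\psi(\mathbf u).$$
The map $\psi$ is continuous and restricts to $\psi_0$ on $\mathcal K$. Conversely, every $G$-equivariant map satisfies (10) with $\psi_0$ equal to its restriction.

If $\mathbf u$ ranges over a compact set, so do $\bar{\mathbf u}$ and $\eta(\mathbf u)$. The operators $\eta(\mathbf u)^{-1}$ on $Y$ are then bounded in norm, by the uniform boundedness principle. So uniform approximation of $\psi_0$ gives uniform approximation of $\psi$. $\square$

### B.7 Proof of Theorem 11

If $\eta$ is a moving frame modulo $H$ and $g\cdot\mathbf u=\mathbf u$, then $\eta(\mathbf u)g\eta(\mathbf u)^{-1}\in H$. So every stabilizer is conjugate to a subgroup of $H$.

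**(a).** The image $\xi_3^2/|\xi|^2$ is fixed by a copy of $\mathrm O(2)$. A sum of equal radial bumps at the six vertex axes of an icosahedron is fixed by a copy of $A_5$. Thus $H$ has positive dimension and is not solvable. The only such closed subgroup of $\mathrm{SO}(3)$ is the whole group.

**(b).** The gradient of the image $\xi_1^2/(\xi_1^2+\xi_2^2)$ is $O(1/\operatorname{dist}(\xi,e_3))$. So this image lies in $W^{1,p}$ for $p<2$. It is fixed by the unbounded group of matrices $\operatorname{diag}(t,t,t^{-2})$.

**(c).** Let $\mathcal V$ be the set of non-constant VMO images. It is a separable metric space. The action of $G$ on it is continuous, because $G$ acts by locally uniformly bounded operators and smooth images are dense. For $\mathbf u\in\mathcal V$, we have $\omega(\mathbf u,r)\to0$ as $r\to0$.

*A lower bound.* For $b>0$, put
$$A_b(\mathbf v)\triangleq\int_{[-b,b]^3}|\mathbf v(1,y,z)-\mathbf v(1,y,z')|\,dy\,dz\,dz'.$$
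Suppose that $A_b(\mathbf v)=0$ for all $b$. Then $\mathbf v$ depends only on the longitude about $e_3$. Its mean oscillation on small discs centered at $e_3$ is independent of the radius, so if $\mathbf v$ is in VMO it is constant.

By this observation and the compactness of $\mathrm{SO}(3)$, each point of $\mathcal V$ has an open neighborhood $V$ and constants $b,c>0$ such that
$$A_b(R\cdot\mathbf v)\ge c\quad\text{for all }R\in\mathrm{SO}(3)\text{ and }\mathbf v\in V.\tag{22}$$

*An upper bound.* Let $g=\operatorname{diag}(a_1,a_2,a_3)$ with $a_1\ge a_2\ge a_3>0$. In the chart $\xi_1=1$, it acts by $(y,z)\mapsto(a_2y/a_1,a_3z/a_1)$. Cut $[-b,b]^2$ into $\lceil a_2/a_3\rceil$ equal strips parallel to the $z$-axis.

Each strip is mapped linearly onto a rectangle inside $[-b,b]^2$, whose sides lie between $b/\kappa(g)$ and $2b/\kappa(g)$. The mean oscillation of $\mathbf v$ on the strip equals that of $g\cdot\mathbf v$ on the rectangle. The rectangle lies in a disc of comparable area. Comparing both terms in $A_b$ with the mean of $\mathbf v$ on the strip gives
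$$A_b(\mathbf v)\le C_b\,\omega\big(g\cdot\mathbf v,\;C_b/\kappa(g)\big).\tag{23}$$

*Properness.* By (22), (23) and the singular value decomposition of $g^{-1}$,
$$g\cdot\mathbf u\in V\quad\Longrightarrow\quad c\le C_b\,\omega\big(\mathbf u,C_b/\kappa(g)\big).$$
Fix $\mathbf u_0\in\mathcal V$, and let $\mathbf u$ be within distance $c/(2C_b)$ of it. Then $g\cdot\mathbf u\in V$ implies $\omega(\mathbf u_0,C_b/\kappa(g))\ge c/(2C_b)$. This bounds $\kappa(g)$. So all such $g$ lie in one compact subset of $G$.

*The frame.* Cover $\mathcal V$ by countably many such sets $V_j$. Choose continuous functions $f_j:\mathcal V\to[0,1]$ that are positive exactly on $V_j$. Using the bi-invariant Haar measure of $G$, define
$$P_j(\mathbf u)\triangleq\int_Gf_j(g\cdot\mathbf u)\,g^\top g\,dg,\qquad m_j(\mathbf u)\triangleq\int_Gf_j(g\cdot\mathbf u)\,dg.$$
By properness, these integrals are finite and continuous in $\mathbf u$. The map $P_j$ is equivariant and $m_j$ is invariant. Moreover, $P_j$ is positive definite wherever $m_j>0$. Set
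$$\tilde Q\triangleq\sum_j\Big(\min(1,m_j)-j\sum_{i<j}m_i\Big)_+P_j.$$
Near any point some $m_i$ is bounded away from zero, so the sum is locally finite. The first index with $m_j>0$ contributes a positive definite term. Hence $\tilde Q:\mathcal V\to\mathcal P$ is continuous and equivariant, and $\tilde Q^{1/2}/(\det\tilde Q)^{1/6}$ is the required frame. $\square$

## C Implementation details

Given sample points $(x_j,y_j)$ with area weights $A_j$, form the matrices $L_j$ from (3) and iterate
$$Q\leftarrow\sum_jA_j\,\big(\operatorname{tr}L_jQ^{-1}L_j^\top\big)^{1/2}\,L_j^\top L_j.$$
For $N$ samples, one pass takes $O(nN)$ operations. The contraction argument of B.2 applies to this finite sum whenever the rows of the $L_j$ span $\mathbb R^3$. Inequality (11) gives a certified stopping rule.

The discrete fixed point is exactly equivariant if the samples are transported by $g$, the gradients by the chain rule, and the weights by the absolute Jacobian. Resampling on a fixed grid changes the interpolated image, and Theorem 5(c) bounds the effect of a small such change on its canonical conic. Each local conic requires the same iteration over its own region, so computing them at all pixels can cost more than linear time.
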